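# Exact Minimax Power for Detecting Non-Stationary Microstructure Noise, and Optimal Rates for Aggregate Liquidity Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the exact asymptotic minimax power for testing that the variance $g$ of microstructure noise is constant, against the alternative of Chen and Mykland (2017) that $g$ is an Itô process. Distance from the null is measured by the aggregate liquidity risk $[g,g]$. With $n$ observations, the detection boundary is $[g,g]\asymp n^{-2/5}$. On this boundary we compute the power envelope in closed form and give a test that attains it uniformly over adapted coefficients. The price may have arbitrary jumps, and the noise may be non-Gaussian and serially dependent. The main tool is an inequality that limits how much quadratic variation a non-anticipating drift can conceal. We also show that a liquidity risk of size $\rho$ can be estimated with error $n^{-1/4}\rho^{3/8}$ and no better, and we prove a stable central limit theorem at rate $n^{1/4}$, where the earlier rate was $o(n^{1/5})$.

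**Keywords**: Microstructure, Non-Stationarity, Minimax Tests, Wiener–Hopf Factorization, Liquidity

**JEL classification**: C12, C13, C14, C58

## 1 Introduction

Prices recorded tick by tick differ from the efficient price by a noise whose variance reflects the cost of trading. Whether this variance moves, and by how much, matters both for volatility estimation and for the measurement of liquidity.

Chen and Mykland (2017), abbreviated CM, studied both questions. Their Theorems 3–6 give limit laws for two test statistics, under stationarity and under a fixed alternative in which the noise variance $g$ is an Itô process. They conclude that the power tends to one. Their Corollary 4 estimates $R=[g,g]$ at rate $(n/K_n)^{1/2}$ with $K_n/n^{3/5}\to\infty$. These results do not say how small a liquidity risk can be detected, or whether another procedure does better.

We make two contributions.

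*i)* We solve the testing problem, including the constant. Suppose that the drift of $g$ has $L^2$ norm at most $L$, and that the squared noise has long-run variance at most $v$. The best power at level $\alpha$ that can be guaranteed against $R\ge\rho\asymp n^{-2/5}$ is asymptotically
$$
\Phi\Big(c_*\frac{n\rho^{5/2}}{vL^3}-z_\alpha\Big),\qquad c_*=\frac{3\sqrt3}{25\pi^2}\,\mathrm B\big(\tfrac34,\tfrac12\big)^2\approx0.121 .
$$
Here $\Phi$ is the standard normal distribution function, $\Phi(z_\alpha)=1-\alpha$, and $\mathrm B$ is the beta function.

*ii)* We find the minimax rate for estimating $R$ at every magnitude between $n^{-2/5}$ and a constant.

### 1.1 Literature review

Two lines of research are close to ours.

The first is optimal testing. *i)* Ermakov (1990) found exact minimax power over ellipsoids in Gaussian white noise; see also Ingster and Suslina (2003). We follow their pattern of matching a quadratic statistic with a Gaussian prior. Their theory does not cover our alternatives, which are defined through adaptedness. *ii)* Our statistic has the kernel form used by Zheng (1996) and Dette (2002). Kotekal and Kundu (2023) give minimax rates for testing homoskedasticity against Hölder variance functions. Brutsche and Riepl (2026) give the exact sup-norm constant for testing constancy of a deterministic Hölder volatility. *iii)* Bull (2017) treats semimartingale alternatives and obtains the sup-norm separation rate $n^{-1/4}$. Our least favorable alternatives have the much smaller amplitude $n^{-2/5}$.

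The second is inference on a latent quadratic variation. The rate $n^{1/4}$ is familiar for volatility under noise (Gloter and Jacod, 2001; Jacod et al., 2009; Reiß, 2011) and for volatility of volatility (Hoffmann, 2002; Vetter, 2015). Li, Liu and Zhang (2022) test for zero volatility of volatility and gain speed under the null. Liu (2026) proves rate lower bounds by hiding quadratic variation in a small mean-reverting perturbation with a drift of order one. The same mechanism underlies our lower bounds. For the exact constant we must find the best such perturbation and prove that no other does better. Lagged differences were used for dependent noise by Li and Linton (2022).

To our knowledge, the power envelope, the inequality behind it (Lemma 2), and the rate $n^{-1/4}\rho^{3/8}$ are new.

### 1.2 Structure of this paper

Section 2 sets out the model. Section 3 contains the test and its optimality, and Section 4 discusses tuning. Section 5 treats estimation and Section 6 concludes. All proofs are in the Appendix.

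## 2 The model and assumptions

### 2.1 Model setup

The latent processes live on a filtered space with $\sigma$-field $\mathcal F^{(0)}$. We write $E'$ and $\mathrm{Var}'$ for moments conditional on $\mathcal F^{(0)}$. The observations are
$$
Y_i=X_{i/n}+\epsilon_i,\qquad E'\epsilon_i=0,\qquad E'\epsilon_i^2=g_{i/n},\qquad i=1,\dots,n .
$$
The aggregate liquidity risk is the quadratic variation $R=[g,g]_1$. The centered variance is $\tilde g=(g-\int_0^1g_t\,dt)\mathbf 1_{[0,1]}$.

### 2.2 Observational notation

Let $m=\lceil\log n\rceil$ and $N=\lfloor n/(2m)\rfloor$. Divide the indices into consecutive cells of length $m$, and discard the last $\lfloor\sqrt m\rfloor$ indices of each cell. Let $\mathcal S_j^-$ and $\mathcal S_j^+$ be what remains of cells $2j-1$ and $2j$, and let $m'$ be their common size. Our local variance estimates are
$$
\hat g_j=\frac1{2m'^2}\sum_{i\in\mathcal S_j^-}\sum_{i'\in\mathcal S_j^+}(Y_i-Y_{i'})^2,\qquad j=1,\dots,N. \tag{1}
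$$
Put $I_j=((j-1)/N,j/N]$. The observation times used in $\hat g_j$ lie in $((j-2)/N,j/N]$.

### 2.3 Assumptions

Fix positive constants $c_0,C_0,v,L,S,(M_r)_{r\ge2}$ and an integer $q\ge0$.

**Assumption 1. Latent price.** $X$ is $\mathcal F^{(0)}$-measurable, and $E\sum_i(X_{u_i}-X_{u_{i-1}})^2\le C_0$ for every deterministic partition $(u_i)$ of $[0,1]$.

**Assumption 2. Noise.** Given $\mathcal F^{(0)}$, the sequence $(\epsilon_i)$ is $q$-dependent, and $E'|\epsilon_i|^r\le M_r$ for all integers $r\ge2$. For each nonempty set $I$ of consecutive indices,
$$
\mathrm{Var}'\Big(\sum_{i\in I}\epsilon_i\Big)\ge c_0,\qquad \mathrm{Var}'\Big(\sum_{i\in I}\epsilon_i^2\Big)\le v|I|+C_0 .
$$

**Assumption 3. Itô noise variance.** For a Brownian motion $B$ and progressively measurable $\mu$ and $s$,
$$
g_t=g_0+\int_0^t\mu_u\,du+H_t,\qquad H_t=\int_0^ts_u\,dB_u,\qquad \int_0^1\mu_t^2\,dt\le L^2,\qquad |s_t|\le S .
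$$

Let $\mathcal P_n$ be the class of these models. The null class $\mathcal P_n^0\subset\mathcal P_n$ consists of those in which $g$ is constant in time. Higher moments of the noise may vary under the null.

For the lower bounds, call a centered law $F$ *admissible* if
$$
g_F:=\mathrm{Var}_F(\epsilon)>c_0,\qquad 0<v_F:=\mathrm{Var}_F(\epsilon^2)<v,\qquad 2^{r+1}E_F|\epsilon|^r\le M_r\quad(r\ge2).
$$
We take $c_0$ small enough and the $M_r$ large enough that Gaussian laws with $v_F$ just below $v$ are admissible.

**Remark 1.** For conditionally independent noise, the two variance conditions hold when $g\ge c_0$ and $E'\epsilon_i^4-g_{i/n}^2\le v$. Every semimartingale satisfies Assumption 1, for some $C_0$, after modification on an event of arbitrarily small probability. Thus the setting of CM's Theorems 5 and 6, with $g$ positive, reduces to ours by localization. Irregular times that are independent of the latent processes, with mesh at most $C/n$, reduce to ours by conditioning and a piecewise linear time change. This leaves $R$ unchanged, while $L$ and $S$ are then measured in tick time.

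## 3 Testing stationarity

### 3.1 Prelude: how a drift conceals liquidity risk

We start with a heuristic. If $s^2\equiv\rho$ is small, a drift of size $L$ can return $g$ to its mean within time $h\approx\rho/L^2$. The mean square of $\tilde g$ is then about $\rho h$. A quadratic statistic with bandwidth $h$ has standard deviation about $v/(n\sqrt h)$. The two are comparable when $\rho^{5/2}\approx vL^3/n$.

The next two lemmas make this exact. Write $\hat x(\omega)=\int e^{-i\omega t}x(t)\,dt$, and define $k$ and $\kappa$ by
$$
\hat k(\omega)=f(\omega)=\frac2{\omega^2+\sqrt{\omega^4+4}},\qquad \kappa=\frac1\pi\mathrm B\big(\tfrac34,\tfrac12\big)\approx0.763 .
$$
Note that $\omega^2+f=1/f$.

**Lemma 1.**

*(a) The kernel $k$ is even, bounded and continuous, with $k,k'\in L^1\cap L^2$ and $\|k\|_2^2=2\kappa/5$.*

*(b) There is a real $w\in L^1$, vanishing on $(-\infty,0)$, such that $\omega\hat w(\omega)$ is bounded and*
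$$
\omega^2+f(\omega)=|i\omega+\kappa+\hat w(\omega)|^2. \tag{2}
$$

*(c) There is a real absolutely continuous function $p$ on $[0,\infty)$ with $p,p'\in L^1\cap L^2$, $p(0)=1$, $|\hat p|^2=f$ and $\|p'\|_2^2=3\kappa/5$.*

Put $k_h=h^{-1}k(\cdot/h)$ and
$$
Q_h(x)=\iint k_h(t-u)x(t)x(u)\,dt\,du=\frac1{2\pi}\int f(h\omega)|\hat x(\omega)|^2d\omega .
$$
Since $0<f\le1$, we have $0\le Q_h(x)\le\|x\|_2^2$.

**Lemma 2.** *Under Assumption 3, let $h,u,\rho>0$. On the event $\{\|\tilde g\|_\infty\le u,\ R\ge\rho\}$,*
$$
Q_h(\tilde g)\ge hR\Big(\kappa-C\frac{u^2}\rho-\Upsilon\frac u{\sqrt\rho}\Big)-h^2L^2. \tag{3}
$$
*Here $C$ is an absolute constant, and the random variable $\Upsilon\ge0$ is tight uniformly in the model and in $h,u,\rho$.*

Thus an Itô process of small amplitude must make $Q_h$ at least about $\kappa hR-h^2L^2$, however its drift is chosen. The moving average with kernel $p$ attains this bound.

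### 3.2 The test

Let $Z_j=\hat g_j-N^{-1}\sum_i\hat g_i$, $K_{ij}=\int_{I_i}\int_{I_j}k_h(t-u)\,du\,dt$ and $\ell=\lceil\sqrt N\rceil$. Define, with $0/0=0$,
$$
T_n=\frac{\sum_{i\ne j}K_{ij}Z_iZ_j}{\big(2\sum_{i\ne j}K_{ij}^2Z_i^2Z_j^2\big)^{1/2}},\qquad
\overline T_n=\max_{0\le j\le N-\ell}\Big|\frac1\ell\sum_{i=j+1}^{j+\ell}Z_i\Big| .
$$
The test is
$$
\varphi_n^*=\mathbf 1\{T_n>z_\alpha\ \text{ or }\ \overline T_n>n^{-2/9}\}.
$$
The statistic $\overline T_n$ detects the large excursions that Lemma 2 excludes.

**Theorem 1 (the test under the null).** *Let $h=\eta n^{-2/5}$ with $\eta>0$. Uniformly over $\mathcal P_n^0$, $T_n$ converges in law to $N(0,1)$ and $P(\varphi_n^*=1)\to\alpha$.*

### 3.3 Optimal statistical power

Since $R$ is random, the alternative is an event. The worst-case type-II error of a test $\varphi$ is
$$
\beta_n(\varphi,\rho)=\sup_{P\in\mathcal P_n}P(\varphi=0,\ R\ge\rho).
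$$
For $\lambda>0$, put
$$
d_*(\lambda,v)=\frac{3\sqrt3\,\kappa^2}{25}\,\frac{\lambda^{5/2}}{vL^3}.
$$

**Theorem 2 (the test under the alternative).** *Let $\rho_n=\lambda n^{-2/5}$ and $h=\eta n^{-2/5}$, where $0<\eta L^2<\kappa\lambda$. Then*
$$
\limsup_n\beta_n(\varphi_n^*,\rho_n)\le\Phi(z_\alpha-d),\qquad d=\frac{\eta^{3/2}(\kappa\lambda-\eta L^2)}{v\sqrt{4\kappa/5}} .
$$
*The choice $\eta=3\kappa\lambda/(5L^2)$ maximizes $d$ and gives $d=d_*(\lambda,v)$.*

**Theorem 3 (power envelope).** *Let $F$ be admissible, and let $X^0$ satisfy Assumption 1 with constant $C_0/4$. Let $P_F$ be the null model with price $X^0$ and independent i.i.d. noise of law $F$. Every sequence of tests with $\limsup_nP_F(\varphi_n=1)\le\alpha$ satisfies*
$$
\liminf_n\beta_n(\varphi_n,\lambda n^{-2/5})\ge\Phi\big(z_\alpha-d_*(\lambda,v_F)\big).
$$

The tests in Theorem 3 need to hold their level under only one null model. Together, the three theorems give our main result.

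**Corollary 1 (exact minimax power).** *For all $\alpha\in(0,1)$ and $\lambda>0$,*
$$
\lim_{n\to\infty}\ \inf\Big\{\beta_n(\varphi,\lambda n^{-2/5}):\ \sup_{P\in\mathcal P_n^0}P(\varphi=1)\le\alpha\Big\}=\Phi\big(z_\alpha-d_*(\lambda,v)\big).
$$
*If $n^{2/5}\rho_n\to\infty$, then $\beta_n(\varphi_n^*,\rho_n)\to0$ for every fixed $\eta$. If $n^{2/5}\rho_n\to0$, then every sequence of level-$\alpha$ tests has $\liminf_n\beta_n(\varphi_n,\rho_n)\ge1-\alpha$.*

## 4 A user's guide

1. The test uses neither $v$, $q$, $S$ nor the noise law. Any fixed $\eta$ gives the correct asymptotic level and the optimal separation rate. Only the optimal constant requires a choice, namely $h=3\kappa\rho/(5L^2)$ for the target $\rho$.

2. The averaging in (1) is needed for the constant. For i.i.d. noise, the halved squared returns $(Y_i-Y_{i-1})^2/2$ underlying CM's statistics have asymptotic long-run variance $E\epsilon^4$. Formula (1) reduces this to $E\epsilon^4-g^2$. For Gaussian noise, this raises $d$ by a factor of $3/2$.

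3. The threshold $n^{-2/9}$ may be replaced by $Cn^{-a}$ with $1/5<a<1/4$. Our results are asymptotic and do not address its finite-sample calibration.

## 5 Measuring aggregate liquidity risk

### 5.1 The estimator

Let $1/h$ be an integer. For $l=1,\dots,1/h-1$, define the overlapping windows and weights
$$
\chi_l(t)=\cos\Big(\frac\pi2\Big(\frac th-l\Big)\Big)\mathbf 1\{|t-lh|\le h\},\qquad a_{lj}=\chi_l\Big(\frac{j-1}N\Big)-\chi_l\Big(\frac jN\Big).
$$
These are the sine windows of signal processing. They satisfy $\sum_l\chi_l^2\le1$, with equality on $[h,1-h]$, so the rate below requires no smoothness of $s$. With $\alpha_j=\sum_la_{lj}^2$, set
$$
\hat R_n=\sum_l\Big(\sum_ja_{lj}\hat g_j\Big)^2-\sum_{j=2}^{N-1}\alpha_j(\hat g_j-\hat g_{j-1})(\hat g_j-\hat g_{j+1}).
$$

### 5.2 Rates and limit law

**Theorem 4 (minimax rate).** *Let $\rho_n\ge n^{-2/5}$ be bounded, and put $r_n=n^{-1/4}\rho_n^{3/8}$.*

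*(a) If $h\asymp n^{-1/2}\rho_n^{-1/4}$, then $(\hat R_n-R)\mathbf 1\{R\le\rho_n\}=O_p(r_n)$ uniformly over $\mathcal P_n$.*

*(b) There are $\rho_0,c>0$ such that, if $\rho_n\le\rho_0$, every estimator $\tilde R_n$ satisfies*
$$
\liminf_n\sup_{P\in\mathcal P_n}P\big(|\tilde R_n-R|\ge cr_n,\ R\le\rho_n\big)\ge\tfrac14 .
$$

At $\rho_n=n^{-2/5}$, the error matches the detection boundary. Taking $\rho_n=S^2$ in (a) and $\rho_n=\rho_0$ in (b) shows that the global minimax error is of order $n^{-1/4}$. The next result replaces the $o(n^{1/5})$ rate in CM's central limit theorem by this optimal rate.

**Theorem 5 (stable limit law).** *Let Assumptions 1–3 hold with latent processes that do not depend on $n$. Let the noise be conditionally independent, with $\mathrm{Var}'(\epsilon_i^2)=v_{i/n}$. Suppose that the processes $\mu_t,s_t,v_t$ are bounded and càdlàg, and that $h\sqrt n\to\vartheta\in(0,\infty)$. With $\tilde v_t=\pi^2v_t/(4\vartheta^2)$,*
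$$
n^{1/4}(\hat R_n-R)\longrightarrow\mathcal{MN}\Big(0,\ 2\vartheta\int_0^1\Big[(s_t^2+\tilde v_t)^2+\frac2{\pi^2}(s_t^2-\tilde v_t)^2\Big]dt\Big)
$$
*$\mathcal F^{(0)}$-stably in law, where $\mathcal{MN}$ denotes a mixed normal law.*

## 6 Conclusion

We have determined how well an Itô noise variance can be distinguished from a constant one. The limit is set by the drift, which can conceal a quadratic variation of order $n^{-2/5}$. The same mechanism fixes the estimation rate for small liquidity risks.

The exact constant refers to an $L^2$ bound on the drift, and our test attains it when that bound is known. Sharp adaptation to $L$, and the efficient variance in Theorem 5, are not treated here.

## 7 Appendix

Constants $C$ and stochastic orders are uniform over $\mathcal P_n$. The symbol $\tilde O_p$ allows an extra power of $\log n$. We identify $z\in\mathbb R^N$ with the step function equal to $z_j$ on $I_j$. Its Euclidean norm is $|z|$, so $\|z\|_2^2=|z|^2/N$, and its average is $\bar z$. For a matrix $A$, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, and $A^\circ$ is $A$ with its diagonal set to zero.

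We use the following consequence of de Jong (1987, Theorem 5.2).

**Proposition 1.** *For each $n$, let $x_j$ be independent with mean zero and variance one, and let $A$ be symmetric with zero diagonal. If $\max_jEx_j^4\cdot\|A\|/\|A\|_F\to0$, then $x^\top Ax/(\sqrt2\|A\|_F)$ converges in law to $N(0,1)$.*

**Lemma 3.** *We have $\hat g_j=\gamma_j+b_j+\xi_j+e_j$, where $\gamma_j$ is the average of $g_{i/n}$ over $\mathcal S_j^-\cup\mathcal S_j^+$, and for large $n$:*

*(a) $b_j\ge0$ is $\mathcal F^{(0)}$-measurable and $E\sum_jb_j\le C_0$.*

*(b) Given $\mathcal F^{(0)}$, the pairs $(\xi_j,e_j)$ are independent and centered, with $E'|\xi_j|^r\le C_r$ and $E'e_j^2\le Cb_j$.*

*(c) $\tau_j^2:=E'\xi_j^2$ satisfies $c_0^2m^{-4}\le\tau_j^2\le(1+o(1))vN/n$.*

*(d) As $\delta\to0$, $\sup_{|t-u|\le\delta}|g_t-g_u|=O_p(\sqrt{\delta\log(1/\delta)})$. In particular, $\|\gamma-g\|_\infty=\tilde O_p(n^{-1/2})$.*

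*Proof.* Let $b_j$ be (1) with $X$ in place of $Y$, and let $e_j$ be the cross term between price and noise. With $\bar\epsilon_j^\pm$ the noise averages over $\mathcal S_j^\pm$, what remains is $\gamma_j+\xi_j$, where
$$
\xi_j=\frac1{2m'}\sum_{i\in\mathcal S_j^-\cup\mathcal S_j^+}(\epsilon_i^2-g_{i/n})-\bar\epsilon_j^-\bar\epsilon_j^+ .
$$
For (a), apply Assumption 1 to each fixed pair of positions within the cells. For large $n$, the retained sets are more than $q$ apart. This and the Cauchy–Schwarz inequality give (b).

The two parts of $\xi_j$ are conditionally uncorrelated. The first has variance at most $v/(2m')+Cm^{-2}$. The second has variance between $c_0^2m^{-4}$ and $Cm^{-2}$. This proves (c).

For (d), the drift contributes at most $L\sqrt\delta$, and $H$ is a Brownian motion run on an $S^2$-Lipschitz clock. ∎

### 7.1 Proof of Lemma 1

Every function in the Sobolev space $H^1(\mathbb R)$ is the Fourier transform of a function in $L^1\cap L^2$. Both $f$ and $\omega f$ lie in $H^1$, which gives the regularity in (a). For $\omega>0$, the variable $y=f^2$ satisfies $\omega=(1-y)^{1/2}y^{-1/4}$. Integration by parts gives
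$$
\|k\|_2^2=\frac1\pi\int_0^1(1-y)^{1/2}y^{-1/4}dy=\frac1\pi\mathrm B\big(\tfrac34,\tfrac32\big)=\frac{2\kappa}5 .
$$

For (b) we carry out the classical Wiener–Hopf factorization. The smooth even function
$$
\Theta(\omega)=\log\frac{\omega^2+f(\omega)}{1+\omega^2}
$$
is analytic in $\omega^{-2}$ at infinity, with leading term $-\omega^{-2}$. Hence $\Theta$, $\omega\Theta$ and $\omega^2\Theta+1$ lie in $H^1$. So $\Theta=\hat a$, where $a$ is real, even and continuous, $a,a'\in L^1$, and $a''$ is a finite measure.

Let $\mathcal W$ be the Banach algebra of transforms of real integrable functions on $[0,\infty)$. Let $A,A_1\in\mathcal W$ be the transforms of $a\mathbf 1_{(0,\infty)}$ and $a'\mathbf 1_{(0,\infty)}$. Then $2\operatorname{Re}A=\Theta$ and $i\omega A=a(0)+A_1$. Both $A$ and $A_1$ are $O(1/|\omega|)$.

The function $\Psi=(1+i\omega)e^A$ has $|\Psi|^2=\omega^2+f$. Expanding the exponential gives $\Psi=i\omega+1+a(0)+\hat w$, where
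$$
\hat w=A+A_1+\big(a(0)+A+A_1\big)\sum_{j\ge1}\frac{A^j}{(j+1)!}.
$$
This belongs to $\mathcal W$ and is $O(1/|\omega|)$. Finally, $\int\log(1+\omega^{-2})\,d\omega=2\pi$ and $1+f/\omega^2=1/(1-f^2)$, so
$$
1+a(0)=-\frac1\pi\int_0^\infty\log(1-f^2)\,d\omega=\frac1\pi\int_0^1(1-y)^{-1/2}y^{-1/4}dy=\kappa .
$$

For (c), define $\hat p=1/\Psi=e^{-A}/(1+i\omega)$, so that $|\hat p|^2=f$. Since $e^{-A}-1\in\mathcal W$, the function $p$ is bounded, integrable and absolutely continuous on $[0,\infty)$, with $p(0)=1$. Its derivative on that half-line has transform $i\omega\hat p-1=-(\kappa+\hat w)\hat p$. Thus $p'=-\kappa p-w*p$ is bounded, integrable and continuous on $[0,\infty)$, and $p'(0)=-\kappa$.

From $|1+\widehat{p'}|^2=\omega^2f=1-f^2$ we get $2\operatorname{Re}\widehat{p'}=-f^2-|\widehat{p'}|^2$. Fourier inversion at zero for $t\mapsto p'(|t|)$ gives $-\kappa=-\|k\|_2^2-\|p'\|_2^2$. ∎

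### 7.2 Proof of Lemma 2

The argument is a completion of squares, as in linear-quadratic control. For bounded $x$ supported on $[0,1]$, put
$$
Wx=h^{-1}w(\cdot/h)*x,\qquad Vx=\kappa x+Wx .
$$
Both operators are causal, and their sup-norm operator bounds do not depend on $h$. Since $\omega\hat w$ is bounded, $Wx\in H^1(\mathbb R)$, and $Wx(0)=0$. By (2),
$$
f(h\omega)=|\kappa+\hat w(h\omega)|^2-2h\operatorname{Re}\big(i\omega\hat w(h\omega)\big).
$$
Plancherel's identity therefore gives
$$
Q_h(x)=\|Vx\|_2^2-2h\int_0^1x\,(Wx)'\,dt .
$$

Take $x=x^0+c\mathbf 1_{[0,1]}$, where $x^0=(g-g_0)\mathbf 1_{[0,1]}$ and $c$ is deterministic for now. Then $Wx$ is adapted and absolutely continuous. Integration by parts and Itô's formula give
$$
-\int_0^1x(Wx)'dt=\int_0^1Wx\,dg-x_1Wx(1),\qquad 0=2\int_0^1x\,dg+R-x_1^2+x_0^2 .
$$
Substituting the first identity and adding $\kappa h$ times the second,
$$
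Q_h(x)=\kappa hR+\|Vx\|_2^2+2h\int_0^1Vx\,dg-h\big\{2x_1Wx(1)+\kappa(x_1^2-x_0^2)\big\}.
$$
Now $\|Vx\|_2^2+2h\int_0^1Vx\,\mu\,dt\ge-h^2\int_0^1\mu^2dt$. Hence
$$
Q_h(x)\ge\kappa hR-h^2L^2-Ch\|x\|_\infty^2+2h\int_0^1Vx^0\,dH+2hc\int_0^1V\mathbf 1_{[0,1]}\,dH. \tag{4}
$$
Both sides are continuous in $c$, so almost surely (4) holds for all $c$ at once. We may therefore take $c=g_0-\int_0^1g_t\,dt$, which makes $x=\tilde g$.

On the event in the lemma, $|c|\le u$ and $\|x^0\|_\infty\le2u$. The continuous local martingales $\int Vx^0dH$ and $u\int V\mathbf 1_{[0,1]}dH$ then have brackets at most $Cu^2R$. By the Dambis–Dubins–Schwarz theorem, each has absolute value at most
$$
R\sup_{r\ge\rho}r^{-1}\sup_{t\le Cu^2r}|\tilde B_t|
$$
for a Brownian motion $\tilde B$. By scaling, the factor multiplying $R$ has the law of $u\sqrt{C/\rho}$ times $\sup_{r\ge1}r^{-1}\sup_{t\le r}|\tilde B_t|$, which is finite. This proves (3). ∎

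### 7.3 Proof of Theorems 1 and 2

Write $Q=Q_h$, $u_n=n^{-2/9}$ and $\Omega_n=\{\|\tilde g\|_\infty\le2u_n\}$.

#### 7.3.1 Large excursions

Consider averages over $\ell$ consecutive indices. By Lemma 3(d), each such average of $\gamma$ is within $\tilde O_p(n^{-1/4})$ of every value of $g$ on its window, uniformly over windows.

The largest absolute average of $b$ is $O_p(\ell^{-1})$. That of $e$ is at most $\ell^{-1/2}|e|=O_p(\ell^{-1/2})$. That of $\xi$ is $O_p(N^{1/r}\ell^{-1/2})$ for every $r$, by Rosenthal's inequality and a union bound. Also, $N^{-1}\sum_j\hat g_j-\int_0^1g_t\,dt=\tilde O_p(n^{-1/2})$. Hence
$$
\overline T_n=\|\tilde g\|_\infty+o_p(u_n). \tag{5}
$$
It remains to study $T_n$ on $\Omega_n$.

#### 7.3.2 The Gaussian term

We have $z^\top Kz=Q(z)$. Thus $K$ is positive semidefinite with constant diagonal, and $\|K\|,\|K^\circ\|\le1/N$. Lemma 1(a) gives
$$
|K_{ij}|\le\frac C{N^2h},\qquad\sum_j|K_{ij}|\le\frac CN,\qquad\|K^\circ\|_F^2\sim\frac{2\kappa}{5N^2h}. \tag{6}
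$$
For the last relation, $N^2\|K\|_F^2$ is the squared norm of the projection of $k_h(t-u)$ on step functions in $L^2([0,1]^2)$. By Poincaré's inequality, the projection loses $O(N^{-2}h^{-3})=o(1/h)$ in squared norm. The diagonal is negligible.

Let $D^2=2\sum_{i\ne j}K_{ij}^2\tau_i^2\tau_j^2$. Lemma 3(c) and (6) give
$$
\frac1{Cm^8N^2h}\le D^2\le(1+o(1))\frac{4\kappa v^2}{5n^2h}. \tag{7}
$$
In particular, $D$ equals $n^{-4/5}$ up to logarithmic factors.

The variables $\xi_j/\tau_j$ have conditional fourth moments at most $Cm^8$. The matrix $(\tau_iK_{ij}^\circ\tau_j)$ has operator norm at most $C/N$. Proposition 1, applied conditionally, shows that
$$
\mathcal N_n:=\xi^\top K^\circ\xi/D
$$
converges in law to $N(0,1)$. The convergence is uniform because all these bounds are deterministic.

#### 7.3.3 The numerator

Write $Z=y+\zeta-\bar\zeta\mathbf 1$, where $y=\gamma+b-(\bar\gamma+\bar b)\mathbf 1$ is $\mathcal F^{(0)}$-measurable and $\zeta=\xi+e$. Lemma 3 gives $\max_jE'\zeta_j^2=O_p(1)$ and $\|y-\tilde g\|_2=\tilde O_p(n^{-1/2})$.

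Both $\bar\zeta$ and $\mathbf 1^\top K^\circ\zeta$ are $O_p(N^{-1/2})$, and $|\mathbf 1^\top K^\circ\mathbf 1|\le1$. The difference $\zeta^\top K^\circ\zeta-\xi^\top K^\circ\xi=e^\top K^\circ(\zeta+\xi)$ has conditional second moment at most
$$
C\|K^\circ\|^2\sum_iE'e_i^2\cdot\max_jE'(\zeta_j+\xi_j)^2=O_p(N^{-2}).
$$
Therefore
$$
(\zeta-\bar\zeta\mathbf 1)^\top K^\circ(\zeta-\bar\zeta\mathbf 1)=\xi^\top K^\circ\xi+O_p(1/N).
$$

On $\Omega_n$, we have $K_{11}|y|^2=O_p(u_n^2/(Nh))=o_p(1/N)$. Hence $y^\top K^\circ y=Q(y)+o_p(1/N)$. The cross term $y^\top K^\circ(\zeta-\bar\zeta\mathbf 1)$ is conditionally centered with variance $O_p(|K^\circ y|^2)$, and
$$
|K^\circ y|^2\le2Q(y)/N+2K_{11}^2|y|^2 .
$$
Finally, $|Q(y)^{1/2}-Q(\tilde g)^{1/2}|\le\|y-\tilde g\|_2$. Combining these bounds, on $\Omega_n$,
$$
Z^\top K^\circ Z=D\mathcal N_n+Q(\tilde g)+\tilde O_p\big(\sqrt{Q(\tilde g)/n}+1/n\big). \tag{8}
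$$

#### 7.3.4 The denominator

By (6), the matrix with entries $(K_{ij}^\circ)^2$ has row sums, and hence operator norm, at most $CN^{-3}h^{-1}$. On $\Omega_n$, Lemma 3 gives $\sum_j(Z_j-\xi_j)^4=O_p(Nu_n^4)$ and $\sum_j\xi_j^4=O_p(N)$. By Cauchy–Schwarz, $\sum_j(Z_j^2-\xi_j^2)^2=O_p(Nu_n^2)$. Replacing $Z$ by $\xi$ in the squared denominator of $T_n$ therefore costs $O_p(u_nN^{-2}h^{-1})=o_p(D^2)$.

The resulting sum has conditional mean $D^2$. By the Efron–Stein inequality, its conditional variance is at most $CN(N^{-3}h^{-1})^2=o(D^4)$. So the denominator is $D(1+o_p(1))$ on $\Omega_n$.

#### 7.3.5 Level and power

Under the null, $\tilde g=0$. Then (7) and (8) give $T_n=\mathcal N_n+o_p(1)$, and (5) gives $P(\overline T_n>u_n)\to0$. This proves Theorem 1.

In general, (5) gives $P(\varphi_n^*=0,\Omega_n^c)\to0$. Since $u_n^2/\rho_n\to0$, Lemma 2 shows that on $\Omega_n\cap\{R\ge\rho_n\}$,
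$$
Q(\tilde g)\ge(1-o_p(1))\,\eta(\kappa\lambda-\eta L^2)\,n^{-4/5}.
$$
On this event, the remainder in (8) is $o_p(Q(\tilde g))$, and (7) gives $Q(\tilde g)/D\ge d-o_p(1)$. Acceptance thus implies $\mathcal N_n\le z_\alpha-d+o_p(1)$, which proves the bound in Theorem 2. Differentiation in $\eta$ gives the stated maximizer. ∎

### 7.4 Proof of Theorem 3 and Corollary 1

#### 7.4.1 Perturbing the noise law

Take a bounded even function $\psi$ with $\int\psi\,dF=0$ and $\int x^2\psi\,dF=1$. Put $J=\int\psi^2dF$ and $a_\psi=\int x\psi\,dF$. By truncating, centering and rescaling $x^2$, we can make $J$ arbitrarily close to $1/v_F$.

The law $F_\theta=(1+\theta\psi)F$ has mean $a_\psi\theta$ and variance $g_F+\theta-a_\psi^2\theta^2$. By admissibility, there is $\delta_0>0$ with the following property. If $|\theta|\le2\delta_0$, then $\|\theta\psi\|_\infty\le1/2$, and independent variables with the centered laws $F_\theta$ satisfy Assumption 2.

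#### 7.4.2 The least favorable process

Fix $\delta\in(0,1)$. Put $\rho=(1+\delta)\lambda n^{-2/5}$ and $h=3\kappa\rho/(5(1-\delta)^2L^2)$. With a two-sided Brownian motion $B$ independent of $X^0$, define
$$
\theta_t=\sqrt\rho\int_{-\infty}^tp\Big(\frac{t-u}h\Big)dB_u,\qquad\nu_t=\frac{\sqrt\rho}h\int_{-\infty}^tp'\Big(\frac{t-u}h\Big)dB_u .
$$
By Lemma 1(c) and the stochastic Fubini theorem,
$$
d\theta_t=\nu_t\,dt+\sqrt\rho\,dB_t,\qquad E\theta_t\theta_u=\rho h\,k\Big(\frac{t-u}h\Big),\qquad E\nu_t^2=(1-\delta)^2L^2 .
$$
After rescaling time by $h$, $\nu$ is a fixed ergodic moving average. Hence $\int_0^1\nu_t^2dt\to(1-\delta)^2L^2$ in probability. A Gaussian union bound at the times $i/n$, with the modulus of continuity between them, gives $\sup_{[0,1]}|\theta|=\tilde O_p(n^{-2/5})$.

Let $\theta^*$ be $\theta$ stopped when $|\theta_t|$ reaches $n^{-1/4}$ or $\int_0^t\nu^2$ reaches $(1-\delta/2)^2L^2$. Set $\theta^*\equiv0$ if $|\theta_0|\ge n^{-1/4}$. The event $\mathcal G$ that no stopping occurs on $[0,1]$ has probability tending to one.

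Given the latent processes, draw independent $U_i\sim F_{\theta^*_{i/n}}$ and put
$$
X=X^0+a_\psi\theta^*,\qquad\epsilon_i=U_i-a_\psi\theta^*_{i/n},\qquad g=g_F+\theta^*-a_\psi^2(\theta^*)^2 .
$$
Call this model $P_1$. Before stopping, $g$ has drift $(1-2a_\psi^2\theta)\nu-a_\psi^2\rho$ and volatility $(1-2a_\psi^2\theta)\sqrt\rho$. By Itô's formula, the expected sum of squared increments of $\theta^*$ over any partition is at most $\rho+4Ln^{-1/4}$. Thus, for large $n$, $P_1\in\mathcal P_n$ and $R\ge\lambda n^{-2/5}$ on $\mathcal G$.

Under both $P_1$ and $P_F$, we have $Y_i=X^0_{i/n}+U_i$, with $X^0$ independent of $U$. Write $\theta_i=\theta_{i/n}$ and
$$
\Lambda=E_\theta\Big[\mathbf 1_{\mathcal G}\prod_i\big(1+\theta_i\psi(U_i)\big)\Big].
$$
Then $E_F\Lambda\to1$ and
$$
\beta_n(\varphi_n,\lambda n^{-2/5})\ge E_F[\Lambda(1-\varphi_n)]. \tag{9}
$$

#### 7.4.3 The likelihood ratio

We combine a second moment bound with a projection, as in Janson (1995). Let $\Sigma$ be the covariance matrix of $(\theta_i)$. Riemann sums and Lemma 1(a) give $\|\Sigma\|\le Cn\rho h^2\to0$ and
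$$
\|\Sigma^\circ\|_F^2\sim\|\Sigma\|_F^2\sim\frac{2\kappa}5n^2\rho^2h^3=\frac{2d_1^2}{J^2},\qquad d_1:=\frac{(1+\delta)^{5/2}}{(1-\delta)^3}\,d_*(\lambda,1/J).
$$
Let $(\theta',\mathcal G')$ be an independent copy of $(\theta,\mathcal G)$. The factors $1+J\theta_i\theta_i'$ are nonnegative on $\mathcal G\cap\mathcal G'$, so
$$
E_F\Lambda^2=E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\prod_i(1+J\theta_i\theta_i')\Big]\le Ee^{J\theta^\top\theta'}=\det(I-J^2\Sigma^2)^{-1/2}\to e^{d_1^2}. \tag{10}
$$

Let $\boldsymbol\psi=(\psi(U_i))_i$ and $\mathcal T=\boldsymbol\psi^\top\Sigma^\circ\boldsymbol\psi/(\sqrt2J\|\Sigma^\circ\|_F)$. Proposition 1 gives $\mathcal T\to N(0,1)$ under $P_F$.

Under $P_1$, on $\mathcal G$, write $\boldsymbol\psi=J\theta+x$. Given $\theta$, the $x_i$ are independent, centered and bounded, with variances $J+o(1)$. Proposition 1 applies to $x^\top\Sigma^\circ x$. The cross term vanishes in probability, since $E|\Sigma^\circ\theta|^2\le\|\Sigma\|\|\Sigma^\circ\|_F^2\to0$. The form $\theta^\top\Sigma^\circ\theta$ has mean $\|\Sigma^\circ\|_F^2$ and variance at most $2\|\Sigma\|^2\|\Sigma^\circ\|_F^2\to0$. Hence $\mathcal T\to N(d_1,1)$ under $P_1$.

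Put $\mathcal E(t)=e^{d_1t-d_1^2/2}$ and $\mathcal E_M=\min(\mathcal E,M)$, and let $\mathcal N$ be standard normal. By (10) and the two limits for $\mathcal T$,
$$
\limsup_nE_F\big(\Lambda-\mathcal E_M(\mathcal T)\big)^2\le e^{d_1^2}-2E\mathcal E_M(\mathcal N+d_1)+E\mathcal E_M(\mathcal N)^2=E\big(\mathcal E(\mathcal N)-\mathcal E_M(\mathcal N)\big)^2 .
$$
Letting $M\to\infty$ shows that $\Lambda$ converges in law to $\mathcal E(\mathcal N)$. It is uniformly integrable by (10). With $c=\mathcal E(z_\alpha)$,
$$
\limsup_nE_F[\Lambda\varphi_n]\le\lim_nE_F(\Lambda-c)^++c\alpha=\Phi(d_1-z_\alpha).
$$
Insert this in (9), and let $\delta\to0$ and $J\to1/v_F$. This proves Theorem 3.

For Corollary 1, apply Theorems 1 and 2 at levels increasing to $\alpha$, and Theorem 3 with Gaussian laws for which $v_F\uparrow v$. The last two assertions follow because $\beta_n(\varphi,\rho)$ is nonincreasing in $\rho$. ∎

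### 7.5 Proof of Theorem 4

#### 7.5.1 An expansion

Here $C^{-1}n^{-1/2}\le h\le Cn^{-2/5}$. We have $|a_{lj}|\le C/(Nh)$. Each $l$ involves $O(Nh)$ indices $j$, and each $j$ involves at most three indices $l$. Put
$$
G_l=\int_0^1\chi_l\,dg,\qquad\Xi_l=\sum_ja_{lj}\xi_j,\qquad\mathcal U_l=2G_l\Xi_l+\Xi_l^2-E'\Xi_l^2 .
$$

Summation by parts gives $\sum_ja_{lj}\gamma_j=\int\tilde\chi_l\,dg$ for deterministic functions $\tilde\chi_l$ with $\|\tilde\chi_l-\chi_l\|_\infty\le C/(Nh)$. At each time, only boundedly many of these differences are nonzero. Together with Lemma 3(a) and (b), this yields
$$
\sum_l\Big(\sum_ja_{lj}\hat g_j-G_l-\Xi_l\Big)^2=O_p\big((Nh)^{-2}\big).
$$
Rosenthal's inequality gives $E'|\Xi_l|^r\le C_r(nh)^{-r/2}$ for $r\ge2$. In particular, $|\Xi|=O_p(n^{-1/2}h^{-1})$.

Next consider the correction term in $\hat R_n$, in which $\alpha_j\le C(Nh)^{-2}$. The squared successive differences of $\gamma+b+e$ sum to $\tilde O_p(1)$. Replacing $\hat g$ by $\xi$ therefore costs $\tilde O_p(\sqrt N(Nh)^{-2})$. The products $(\xi_j-\xi_{j-1})(\xi_j-\xi_{j+1})$ are conditionally 2-dependent, with means $\tau_j^2$ and bounded variances. To the same accuracy, the correction equals $\sum_j\alpha_j\tau_j^2=\sum_lE'\Xi_l^2$. Hence
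$$
\hat R_n=|G|^2+\sum_l\mathcal U_l+\tilde O_p\big(|G|/(nh)+n^{-3/2}h^{-2}\big). \tag{11}
$$
The $\mathcal U_l$ are conditionally centered and 2-dependent, so
$$
\mathrm{Var}'\Big(\sum_l\mathcal U_l\Big)\le C\big(|G|^2/(nh)+n^{-2}h^{-3}\big). \tag{12}
$$

#### 7.5.2 The upper bound

Let $H_l(t)=\int_0^t\chi_l\,dH$ and $\mathcal I_t=\sum_l\chi_l(t)H_l(t)$. Then $G_l=H_l(1)+\int\chi_l\mu\,dt$. By Cauchy–Schwarz and Itô's formula,
$$
\sum_l\Big(\int\chi_l\mu\,dt\Big)^2\le2hL^2,\qquad\sum_lH_l(1)^2=R+2\int_0^1\mathcal I_t\,dH_t+O(h). \tag{13}
$$
Stop $H$ when its bracket reaches $\rho_n$; this changes nothing on $\{R\le\rho_n\}$. Since $\mathcal I_t^2\le\sum_{l:|t-lh|\le h}H_l(t)^2$, the stochastic integral in (13) has second moment at most $2S^2h\rho_n$.

As $h\le C\rho_n$, it follows that $|G|^2=R+O_p(\sqrt{h\rho_n})$ on $\{R\le\rho_n\}$. Also $1/(nh)\le Ch$. By (11) and (12), the total error on this event is
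$$
O_p\big(\sqrt{h\rho_n}+n^{-1}h^{-3/2}\big)=O_p(r_n).
$$

#### 7.5.3 The lower bound

Use Section 7.4.1 with an admissible Gaussian $F$, so that $a_\psi=0$. Take $X=0$ and $\rho_0\le S^2$. For a small $\delta\le1/2$, put
$$
\sigma^2=\rho_n/2,\qquad\Delta=\delta r_n\le\rho_n/2,\qquad h=n^{-1/2}\rho_n^{-1/4}.
$$
Let $B'$ and $B''$ be independent Brownian motions, and let
$$
dO_t=-h^{-1}O_t\,dt+\sqrt\Delta\,dB''_t,\qquad O_0=0 .
$$
We compare $\theta=\sigma B'$ with $\theta=\sigma B'+O$, each in its own natural filtration.

By the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7), the second process satisfies
$$
d\theta_t=\nu_t\,dt+\sqrt{\sigma^2+\Delta}\,dB_t,\qquad\nu_t=-h^{-1}E[O_t\mid\theta_u,\ u\le t].
$$
For deterministic $x$, we have $\mathrm{Var}(\int_0^tx\,d\theta)\ge\sigma^2\|x\|_2^2$. Also $|\partial_u\mathrm{Cov}(O_t,O_u)|\le\Delta e^{-(t-u)/h}$ for $u<t$. Hence
$$
\mathrm{Cov}\Big(O_t,\int_0^tx\,d\theta\Big)^2\le\tfrac12\Delta^2h\|x\|_2^2 .
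$$
Gaussian conditional expectation is linear projection, so $E\nu_t^2\le\Delta^2/(2h\sigma^2)=\delta^2$.

In each model, stop $\theta$ when $|\theta|$ reaches $2\delta_0$ or the integral of its squared drift reaches $L^2$. Set $g=g_F+\theta^*$, and draw conditionally independent $\epsilon_i\sim F_{\theta^*_{i/n}}$. The resulting models $P_0$ and $P_1$ lie in $\mathcal P_n$ and have $R\le\rho_n$. Without stopping, $R$ equals $\sigma^2$ and $\sigma^2+\Delta$, respectively.

Let
$$
\mathcal G_0=\{\sup|\sigma B'|<\delta_0\},\qquad\mathcal G_1=\{\sup|O|<\delta_0\},\qquad\mathcal G_2=\Big\{\int_0^1\nu^2<L^2\Big\}.
$$
Since $\sup|O|\le2\sqrt\Delta\sup|B''|$, all three probabilities are arbitrarily close to one for small $\rho_0$ and $\delta$. Given $B'$, on $\mathcal G_0$, define
$$
\Lambda=E_O\Big[\mathbf 1_{\mathcal G_1}\prod_i\Big(1+\frac{O_{i/n}\psi(\epsilon_i)}{1+\sigma B'_{i/n}\psi(\epsilon_i)}\Big)\Big].
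$$
Under $P_0$, its conditional mean is $P(\mathcal G_1)$.

The covariance matrix $\Sigma$ of $(O_{i/n})$ has entries at most $\Delta he^{-|i-j|/(nh)}$. Thus $\|\Sigma\|_F^2\le Cn^2\Delta^2h^3=C\delta^2$. The calculation in (10) applies with $J$ replaced by the diagonal matrix with entries $\int\psi^2/(1+\sigma B'_{i/n}\psi)\,dF\le2J$. It gives $E_0[\Lambda^2\mid B']\le1+C\delta^2$. Hence $E_0[\mathbf 1_{\mathcal G_0}|\Lambda-1|]$ is arbitrarily small.

Consider the rule that chooses $P_1$ when $\tilde R_n>\sigma^2+\Delta/2$. The probabilities under $P_0$ and $P_1$ that it errs while no stopping occurs sum to at least
$$
P(\mathcal G_0)-E_0[\mathbf 1_{\mathcal G_0}|\Lambda-1|]-P(\mathcal G_2^c)\ge\tfrac12 .
$$
Each such error implies $|\tilde R_n-R|\ge\Delta/2$. This proves (b) with $c=\delta/2$. ∎

### 7.6 Proof of Theorem 5

The remainder in (11) is $\tilde O_p(n^{-1/2})$. Direct integration gives
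$$
\int\chi_l^2=h,\qquad\int\chi_l\chi_{l+1}=\frac h\pi,\qquad\int\chi_l'^2=\frac{\pi^2}{4h},\qquad\int\chi_l'\chi_{l+1}'=-\frac\pi{4h}. \tag{14}
$$

#### 7.6.1 The discretization error

In the sum $\sum_lH_l(1)\int\chi_l\mu\,dt$, replace $\mu$ by $\mu_{(l-1)h}$ in the $l$-th term. This costs $o_p(\sqrt h)$, by Cauchy–Schwarz and dominated convergence. The even and odd terms then form martingale differences, with total size $O_p(h)$. By (13),
$$
h^{-1/2}(|G|^2-R)=\mathcal M^n_1+o_p(1),\qquad\mathcal M^n_t=2h^{-1/2}\int_0^t\mathcal I_u\,dH_u .
$$

Let $\Gamma(t,u)=\sum_l\chi_l(t)\chi_l(u)$, so that $\mathcal I_t=\int_0^t\Gamma(t,u)\,dH_u$. The variables $\mathcal I_t$ and $\mathcal I_t^2-\int_0^t\Gamma(t,u)^2s_u^2\,du$ are centered given the past at time $(t-2h)^+$. Their $L^2$ norms are $O(h^{1/2})$ and $O(h)$.

Multiply them by $s_{(t-2h)^+}$ and $s_{(t-2h)^+}^2$, respectively. The products are orthogonal at lags above $2h$, so their time integrals are $O_p(h)$ and $O_p(h^{3/2})$. Replacing $s_{(t-2h)^+}$ by $s_t$ costs $o_p(h^{1/2})$ and $o_p(h)$. With (14), we obtain in probability
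$$
\langle\mathcal M^n,B\rangle_t\to0,\qquad\langle\mathcal M^n\rangle_t\to2\Big(1+\frac2{\pi^2}\Big)\int_0^ts_u^4\,du .
$$
The bracket of $\mathcal M^n$ with any bounded martingale orthogonal to $B$ is zero. By Jacod (1997, Theorem 2.1), these three properties imply that $\mathcal M^n_1$ converges stably to a centered mixed normal with the displayed variance.

#### 7.6.2 The noise error

Put $\sigma_{ll'}=E'\Xi_l\Xi_{l'}$. By the proof of Lemma 3, $n\tau_j^2/N$ is the block average of $v_t$ plus $o(1)$. By (14), with errors that are $o(h)$ in mean square over $l$,
$$
\sigma_{ll}\approx h\tilde v_{lh},\qquad\sigma_{l,l+1}\approx-h\tilde v_{lh}/\pi,\qquad\sigma_{l,l+2}\approx0 .
$$
The third and fourth joint conditional cumulants of the $\Xi_l$ are $O((Nh)^{-2})$ and $O((Nh)^{-3})$. Also $EG_l^4\le Ch^2$. Therefore
$$
\mathrm{Var}'\Big(h^{-1/2}\sum_l\mathcal U_l\Big)=h^{-1}\sum_{|l-l'|\le1}\big(4G_lG_{l'}\sigma_{ll'}+2\sigma_{ll'}^2\big)+o_p(1).
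$$
As in (13), uniformly in $t$ and in probability,
$$
\sum_{lh\le t}G_l^2\to\int_0^ts_u^2\,du,\qquad\sum_{lh\le t}G_lG_{l+1}\to\frac1\pi\int_0^ts_u^2\,du .
$$
Approximating $\tilde v$ pathwise by step functions, the conditional variance converges to
$$
4\Big(1-\frac2{\pi^2}\Big)\int_0^1s_t^2\tilde v_t\,dt+2\Big(1+\frac2{\pi^2}\Big)\int_0^1\tilde v_t^2\,dt .
$$
Moreover, $h^{-2}\sum_lE'\mathcal U_l^4=O_p(h)$. Lyapunov's theorem for 2-dependent arrays gives a normal limit conditionally on $\mathcal F^{(0)}$.

Since $\mathcal M^n_1$ is $\mathcal F^{(0)}$-measurable, the two limits hold jointly and are conditionally independent. Adding their variances and using $h\sqrt n\to\vartheta$ completes the proof. ∎
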